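# The Best Coverage-Based Certificate for $M$ Modes: Matching Bounds for Input-Dependent Clustered Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered $\alpha$-smoothing certifies that a multi-modal prediction stays in a union of $M$ boxes when its input is perturbed. The certificate requires a fixed partition of the output space, and input-dependent partitions and noise have been proposed as the next step. We determine, up to constants, how much any such extension can certify from the total coverage of the boxes.

Suppose that $M$ boxes of side at most $D$ have total probability at least $p$ under Gaussian input noise of scale $\sigma$ in $\mathbb R^d$. After a perturbation of norm at most $r$, the output is required to lie within $2D$ of them. One noisy sample achieves this with probability at least $\Phi(t)$, where $t=\Phi^{-1}(p)-r/\sigma$. For fixed $p$ and $r/\sigma>0$ with $t\neq0$, we prove that the best worst-case guarantee of any smoother is
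$$\Phi(t)+\Theta\!\left(\frac1{\min\{d,\log 2M\}}\right).$$
For $t=0$, one sample is exactly optimal. The impossibility result allows white-box access and unlimited computation. The rate is attained with $O(dM)$ evaluations of the predictor, by changing the noise covariance in directions learned from the clusters. Smoothers that use only the noisy outputs gain at most $1/(M+1)$. We also obtain the tight trade-off between the gain and the distortion of the predicted distribution.

## 1 Introduction

A stochastic predictor often describes several distinct outcomes, such as the possible maneuvers of a vehicle. A robust version of it should keep these outcomes and should not be pushed into new ones by a small change of input. *Randomized smoothing* [1] provides guarantees of this kind by evaluating the predictor at noisy inputs. Its regression variants aggregate the evaluations by a median [2], an enclosing ball [3], a trimmed mean [4], or a mean [5]. Each summarizes them by one point.

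Figueiredo et al. [6] introduced *clustered $\alpha$-smoothing* to retain several modes. They partition the output space, take a trimmed mean in each cell, and return a mixture. Their bound on the probability of landing in a union of boxes can approach one as the number of samples grows. However, the partition is built at a reference input and must be reused at its perturbations, whereas a deployed predictor sees only the perturbed input. The authors point out this restriction and propose input-dependent partitions and noise as future work. They also observe that their bound can weaken as clusters are added.

Existing limitations do not settle how far this proposal can go. Tightness of the Neyman–Pearson bound [1] and of its top-$k$ version [7] concerns a prescribed voting rule. The lower bounds of [8, 9] concern the choice of noise distribution. Input-dependent noise has been studied for classifiers [10, 11], and Súkeník et al. [12] show that certifying an input-dependent variance suffers from a curse of dimensionality. At the other extreme, Zargarbashi et al. [13] show that one noisy sample already gives robust conformal prediction sets.

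We ask how much *any* smoother can improve on that one sample when the region to be certified has $M$ pieces. In the coverage-based model of Section 2, with $p$ and $r/\sigma$ fixed, we contribute:

1. predictors on which no smoother gains more than $O(1/\min\{d,\log 2M\})$;
2. an algorithm with input-dependent partition and noise that attains this rate when $t\ne0$, and attains the optimal rate under every $\chi^2$ distortion budget;
3. an example in which the bound of [6] tends to one at several reference inputs, although no single smoother can achieve it at all of them.

## 2 Preliminaries on randomized smoothing

**Notation.** We write $[K]=\{1,\dots,K\}$, and $\varphi,\Phi$ for the standard normal density and distribution function. The Frobenius norm is $\|\cdot\|_F$. We put $\chi^2(\mu\|\nu)=\int(d\mu/d\nu-1)^2d\nu$, which is infinite unless $\mu\ll\nu$.

A *stochastic predictor* is a jointly measurable map $h_w:\mathbb R^d\to\mathbb R^q$ with a random parameter $\mathbf w$, drawn independently at each evaluation. The law of $h_{\mathbf w}(x+\sigma Z)$, where $Z\sim\mathcal N(0,I)$, is denoted by $\nu_x$. We fix a coverage $p\in(0,1)$, a noise level $\sigma>0$, a radius $r>0$ and a resolution $D\ge0$, and set
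$$\rho=r/\sigma,\qquad t=\Phi^{-1}(p)-\rho,\qquad \ell=\min\{d,\log_2(2M)\}.$$

**Randomized smoothing.** The Neyman–Pearson lemma [1] gives, for every Borel set $\mathcal R$,
$$\nu_x(\mathcal R)\ge p,\quad\|\delta\|_2\le r\quad\Longrightarrow\quad\nu_{x+\delta}(\mathcal R)\ge\Phi(t).\tag{1}$$

The certificate of [6, Theorem 3.1] uses a fixed partition $\mathcal V_1,\dots,\mathcal V_M$ and boxes $\mathcal R_m\subset\mathcal V_m$. Let $a_m=\Phi(\Phi^{-1}(\nu_x(\mathcal R_m))-\rho)$. With $N$ samples and trimming fraction $\alpha<1/2$, it certifies $\bigcup_m\mathcal R_m$ with probability
$$\inf_{\pi}\ \sum_{m=1}^M\sum_{s=1}^N\frac sN\,\mathbb P\big(\mathrm{Bin}(N,\pi_m)=s\big)\,\mathbb P\big(\mathrm{Bin}(s,a_m/\pi_m)\ge s-\lfloor\alpha s\rfloor\big).\tag{2}$$
The infimum is over probability vectors $\pi$ with $|\Phi^{-1}(\pi_m)-\Phi^{-1}(\nu_x(\mathcal V_m))|\le\rho$ for all $m$.

We now allow an arbitrary smoother, provided that the same one is used for all reference inputs.

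**Definition 1 (Smoother).** A *smoother* assigns to each stochastic predictor $h$ and input $x$ a probability measure $\mathcal S_h(x)$ on the output space. It is *$\tau$-faithful* if $\chi^2(\mathcal S_h(x)\|\nu_x)\le\tau^2$ for all $h,x$. It is *output-only* if $\mathcal S_h(x)$ is determined by $x$ and $\nu_x$.

A smoother may inspect all of $h$, and may choose its clusters and noise from its input. Faithfulness limits how far it moves the modes and their weights, and $\tau=\infty$ imposes no restriction. Clustered $\alpha$-smoothing with the partition recomputed at each input is output-only, whichever algorithm is used to cluster the outputs.

**Definition 2 (Coverage-based certificate).** An *$M$-region* $\mathcal R$ is a union of at most $M$ closed axis-aligned boxes with sides at most $D$. Put $\mathcal R^+=\mathcal R+[-2D,2D]^q$. A smoother *certifies level $P$* if, for every $h$, $x$ and $M$-region $\mathcal R$,
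$$\nu_x(\mathcal R)\ge p,\quad\|\delta\|_2\le r\quad\Longrightarrow\quad\mathcal S_h(x+\delta)(\mathcal R^+)\ge P.$$
Let $P^*(M,d,\tau)$ be the supremum of the levels certified by $\tau$-faithful smoothers.

The smoother may depend on $M,D,p,r,\sigma,\tau$, but it is not told $\mathcal R$ or the reference input. Enlarging the region follows center smoothing [3]. For discrete outputs one can take $D=0$, so that $\mathcal R^+=\mathcal R$. The hypothesis $\nu_x(\mathcal R)\ge p$ can be checked with a binomial confidence bound, as in [1, 6].

## 3 The optimal certificate

By (1), returning one noisy sample shows that $P^*\ge\Phi(t)$. Our main result determines the order of the remaining gap.

**Theorem 3.1 (Optimal certificate for $M$ modes).** *If $t\ne0$, there are $c,C>0$, depending only on $p$ and $\rho$, such that for all $M,d\ge1$ and $\tau\in(0,\infty]$,*
$$c\min\left\{\frac1\ell,\frac\tau{\sqrt\ell}\right\}\ \le\ P^*(M,d,\tau)-\Phi(t)\ \le\ C\min\left\{\frac1\ell,\frac\tau{\sqrt\ell}\right\}.$$
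*If $t=0$, then $P^*(M,d,\tau)=1/2$.*

All proofs are in Appendix A. The theorem shows that one noisy sample is asymptotically optimal as $M$ and $d$ both grow. It also shows that preserving the modes costs at most a constant factor of the gain. Distortion $\tau=\ell^{-1/2}$, which vanishes as $\ell$ grows, already gives the unrestricted rate.

**Limits for all smoothers.** The $1/\ell$ limit comes from the following explicit bound.

**Proposition 3.2.** *Let $1\le k<K\le d+1$ be integers with $\binom{K-1}{k}\le M$. Put*
$$\kappa=1+\frac2\pi\big(\min\{k,K-k\}-1\big),\qquad L=\sqrt{\Big(1-\frac1K\Big)\Big(1+\frac1\kappa\Big)}.$$
*If $\rho\ge L\big(\Phi^{-1}(p)-\Phi^{-1}(1-k/K)\big)$, then no smoother certifies a level above $1-k/K$.*

The predictor computes $K$ linear scores and reports which $k$ are largest. Region $i$ consists of the reports that omit $i$, and it has high coverage at an input where score $i$ is lowered. Every report lies in exactly $K-k$ of these regions, so no output serves them all better than a random one. The $k$-th largest score is concentrated, so each region is nearly as vulnerable as a half-space. Roughly, $K$ scores leave a gap of order $1/K$ and require exponentially many modes in $K$.

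**Limits for restricted smoothers.** Two simpler constructions give the following.

**Proposition 3.3.** *(i) No $\tau$-faithful smoother certifies a level above $\Phi(t)+\tau/(2\sqrt{\lfloor\ell\rfloor})$. (ii) No output-only smoother certifies a level above $\Phi(t)+1/(M+1)$.*

For $t\neq 0$ and large $M$, a better rule for clustering or trimming the outputs therefore cannot reach the optimal rate. The next section shows that it is enough to also use the noise vector that produced each output.

**Remark 1 (Shape of the regions).** The regions in Propositions 3.2 and 3.3 consist of arbitrarily well separated points on a line. Both results therefore hold for other shapes than boxes, and for any fixed enlargement in place of $2D$.

## 4 Algorithm

Suppose that (1) is nearly tight. The noise vectors that lead into $\mathcal R$ then nearly form a half-space $\{\langle u,z\rangle\le t\}$, where $u$ is the direction of the attack. For $t>0$, reducing the noise variance along $u$ raises the probability of this half-space. For $t<0$, increasing it does.

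The smoother does not know $u$. However, $\mathcal R$ is nearly a union of clusters, so the mean noise vectors of the clusters must vary along $u$. Algorithm 1 measures this variation with the matrix used in sliced inverse regression [14], taking the clusters as slices.

> **Algorithm 1** Smoothed prediction at input $x$, with step $\theta\in(0,1]$.
>
> 1. Set $n=\lceil64M/\varphi(t)^2\rceil$ and $N=2d(n+1)$.
> 2. Draw $c_1,\dots,c_n$ independently from $\nu_x$. Let $\mathcal V_j$ be the set of points $y$ for which $j$ is the least index with $\|y-c_j\|_\infty\le D$. Let $\mathcal V_0$ contain all other points.
> 3. For $i\in[N]$, draw $Z_i\sim\mathcal N(0,I)$ and compute $Y_i=h_{\mathbf w_i}(x+\sigma Z_i)$.
> 4. For each nonempty $I_j=\{i:Y_i\in\mathcal V_j\}$, let $\bar Z_j$ be the mean of $(Z_i)_{i\in I_j}$. Set
> $$\Gamma=\sum_j\frac{|I_j|}N\bar Z_j\bar Z_j^\top,\qquad\Lambda=\frac{\Gamma}{\ell+\|\Gamma\|_F^2}.$$
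> 5. Draw $\tilde Z\sim\mathcal N(0,\,I-\operatorname{sign}(t)\,\theta\Lambda)$ and return $h_{\mathbf w}(x+\sigma\tilde Z)$.

We always have $\|\Lambda\|_F\le1/(2\sqrt\ell)$, so the covariance in Step 5 is positive definite.

**Theorem 4.1 (Robustness of Algorithm 1).** *If $t\ne0$, there are $\theta_0\in(0,1]$ and $c>0$, depending only on $p$ and $\rho$, with the following property. For $0<\theta\le\theta_0$, Algorithm 1 is $\theta/(2\sqrt\ell)$-faithful and certifies level $\Phi(t)+c\,\theta/\ell$.*

The logarithm has an information-theoretic origin. A cluster index has entropy $O(\log 2M)$, so it can reveal the noise in only $O(\ell)$ directions, and the algorithm protects all of them at once. For fixed $p$ and $\rho$, it makes $n+N+1=O(dM)$ evaluations of the predictor, whatever the output dimension.

## 5 Examples

**Few modes.** Proposition 3.2 is informative for small $M$ as well. The table uses $p=0.9$, the coverage in the quadrotor experiment of [6], and assumes $d\ge K-1$. Radii are rounded conservatively.

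| $M$ | $(K,k)$ | Level | One sample certifies the level for | No smoother exceeds the level for |
|---|---|---|---|---|
| 2 | (3, 1) | 2/3 | $r\le0.85\sigma$ | $r\ge0.99\sigma$ |
| 3 | (4, 1) | 3/4 | $r\le0.60\sigma$ | $r\ge0.75\sigma$ |
| 6 | (5, 2) | 3/5 | $r\le1.02\sigma$ | $r\ge1.17\sigma$ |
| 9 | (10, 1) | 9/10 | $r=0$ | $r>0$ |

**The fixed partition cannot be dropped.** Bound (2) uses the probability of every box and cell, which is more information than the total coverage. Even so, it cannot be extended to input-dependent partitions. As in [6], the partition below assigns each output to its nearest box.

**Proposition 5.1.** *Let $k,K$ be positive integers with $k/K<\alpha<1/2$. Let $M=\binom{K-1}k$ and $d\ge K-1$. There is a stochastic predictor, supported on finitely many disjoint unit boxes, such that for every sufficiently small $r>0$ there are inputs $x_1,\dots,x_K$ of norm $r$ with the following properties.*

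*(i) At each $x_i$, bound (2) for the $M$ most likely boxes and their nearest-box partition tends to one as $N\to\infty$.*

*(ii) For every smoother there is an $i$ such that its output at the origin lies in the boxes selected at $x_i$ with probability at most $1-k/K$.*

For example, with two boxes and $\alpha=0.4$, bound (2) tends to one at three inputs, while every smoother fails with probability at least $1/3$ for one of them. This is consistent with [6], whose theorem uses a different smoother for each reference input.

## 6 Limitations

Theorem 3.1 is a worst-case statement about certificates that depend on total coverage. Particular predictors may admit stronger certificates, especially with further information such as gradients [5]. The upper and lower constants do not match and are not uniform in $p$ and $\rho$. The proof gives a small constant for Algorithm 1, and we report no experiments. Finally, for continuous outputs the algorithm needs a known resolution $D$ and certifies the enlarged region.

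## 7 Conclusion

For fixed coverage and radius with $t\ne0$, arbitrary input-dependent smoothing improves the coverage-based certificate of one noisy sample by $\Theta(1/\min\{d,\log 2M\})$. Post-processing the noisy outputs improves it by at most $1/(M+1)$, while pairing the clusters with their noise vectors attains the full rate. The leading constant remains open.

## References

[1] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[2] P. Chiang et al. Detection as regression: Certified object detection by median smoothing. NeurIPS, 2020.

[3] A. Kumar, T. Goldstein. Center smoothing: Certified robustness for networks with structured outputs. NeurIPS, 2021.

[4] A. M. Rekavandi et al. Certified adversarial robustness via randomized $\alpha$-smoothing for regression models. NeurIPS, 2024.

[5] J. Zhang, N. Frank. Higher-order certified robustness for regression. arXiv:2607.05536.

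[6] E. Figueiredo, F. Mathiesen, J. Schumann, J. Kober, A. Zgonnikov, L. Laurenti. Clustered randomized smoothing for stochastic prediction functions. arXiv:2608.12037.

[7] J. Jia, X. Cao, B. Wang, N. Z. Gong. Certified robustness for top-$k$ predictions against adversarial perturbations via randomized smoothing. ICLR, 2020.

[8] G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.

[9] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.

[10] M. Alfarra et al. Data dependent randomized smoothing. UAI, 2022.

[11] F. Eiras et al. ANCER: Anisotropic certification via sample-wise volume maximization. arXiv:2107.04570.

[12] P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. ICML, 2022.

[13] S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. One sample is enough to make conformal prediction robust. NeurIPS, 2025.

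[14] K.-C. Li. Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc. 86, 1991.

[15] M. R. Sampford. Some inequalities on Mill's ratio and related functions. Ann. Math. Statist. 24, 1953.

[16] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. 214, 2000.

[17] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30, 1975.

[18] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

[19] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. Ann. Statist. 32, 2004.

## Appendix A Technical proofs

We rescale the input so that $\sigma=1$ and $r=\rho$. All constants depend only on $p$ and $\rho$. We use four known facts.

* **(F1)** The normal hazard rate $\eta(x)=\varphi(x)/\Phi(-x)$ is increasing and convex [15]. Hence $\eta'(x)\ge\eta'(0)=2/\pi$ for $x\ge0$.
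* **(F2)** A probability density $e^{-V}$ on $\mathbb R$ with $V''\ge\kappa>0$ is the image of $\mathcal N(0,1)$ under a $\kappa^{-1/2}$-Lipschitz map [16].
* **(F3)** If $W$ is an $L_0$-Lipschitz function of a standard Gaussian vector and $\lambda\ge0$, then $\mathbb P(W\le\lambda)\ge\Phi\big(\Phi^{-1}(\mathbb P(W\le0))+\lambda/L_0\big)$ [17].
* **(F4)** An $N\times d$ standard Gaussian matrix has operator norm above $\sqrt N+\sqrt d+s$ with probability at most $e^{-s^2/2}$, for $s\geq 0$ [18].

### A.1 Proof of Theorem 3.1

We deduce the theorem from Propositions 3.2 and 3.3 and Theorem 4.1, which are proved independently below.

If $t=0$, apply Proposition 3.2 with $K=2$ and $k=1$. Then $L=1$, and $P^*\le1/2$. Equality follows from (1).

Let $t\ne0$. Theorem 4.1 with $\theta=\theta_0\min\{1,\tau\sqrt\ell\}$ gives the left inequality. Proposition 3.3(i) gives $P^*-\Phi(t)\le\tau/\sqrt\ell$. It remains to prove $P^*-\Phi(t)\le C/\ell$. Put
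$$K=\lfloor\ell\rfloor\ge\ell/2,\qquad b=\Phi(-|t|),\qquad a=\lceil\pi\rho/(2b)\rceil.$$
If $K<2(a+1)/b$, the claim follows from $P^*\le1$.

Otherwise let $k=\lfloor K\Phi(-t)\rfloor-a$. Then $\min\{k,K-k\}\ge Kb/2$. Hence $\kappa\ge Kb/\pi$ and $1/L\ge1-\pi/(2Kb)$. It follows that
$$\Phi\big(\Phi^{-1}(p)-\rho/L\big)\le\Phi(t+a/K)\le\Phi(t)+\frac aK\le1-\frac kK\le\Phi(t)+\frac{a+1}K.$$
Also $K\le d$ and $\binom{K-1}k\le2^{K-1}\le M$. Proposition 3.2 therefore applies and gives $P^*\le\Phi(t)+(a+1)/K$. ∎

### A.2 Proof of Proposition 3.2

Choose unit vectors $u_1,\dots,u_K\in\mathbb R^d$ with pairwise inner products $-1/(K-1)$. Let $T(z)$ be the set of indices of the $k$ largest scores $\langle u_j,z\rangle$, with ties broken by index. Assign to the $k$-subsets $T\subset[K]$ real numbers $y_T$ that are more than $4D$ apart. Define
$$h(z)=y_{T(z)},\qquad\mathcal R_i=\{y_T:i\notin T\},\qquad x_i=-\rho u_i.$$
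Each $\mathcal R_i$ is an $M$-region. Every real number is within $2D$ of at most one $y_T$, so it belongs to at most $K-k$ of the sets $\mathcal R_i^+$. Thus every smoother satisfies
$$\min_i\mathcal S_h(0)(\mathcal R_i^+)\le1-k/K.\tag{3}$$
Since $\|x_i\|_2=\rho$, it suffices to show that $\nu_{x_i}(\mathcal R_i)\ge p$.

Let $G_1,\dots,G_K$ be independent standard normals with average $\bar G$. The scores of $Z$ have the joint law of $\sqrt{K/(K-1)}\,(G_j-\bar G)$. Adding $x_i$ lowers score $i$ by $\rho K/(K-1)$ relative to the others. Let $X$ be the $k$-th largest of $(G_j)_{j\ne i}$. Then
$$\nu_{x_i}(\mathcal R_i)=\mathbb P(G_i-X\le\lambda),\qquad\lambda=\rho\sqrt{K/(K-1)}.\tag{4}$$
By exchangeability, $\mathbb P(G_i-X\le0)=1-k/K$.

The density $e^{-V}$ of $X$ is proportional to $\varphi(x)\Phi(-x)^{k-1}\Phi(x)^{K-1-k}$. One of $x$ and $-x$ is nonnegative, so (F1) gives
$$V''(x)=1+(k-1)\eta'(x)+(K-1-k)\eta'(-x)\ge\kappa.$$
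By (F2) and independence, $G_i-X$ has the law of a $\sqrt{1+1/\kappa}$-Lipschitz function of two independent standard normals. Now (F3) and (4) yield
$$\nu_{x_i}(\mathcal R_i)\ge\Phi\big(\Phi^{-1}(1-k/K)+\rho/L\big)\ge p.\qquad∎$$

### A.3 Proof of Proposition 3.3

**(i)** Let $K=\lfloor\ell\rfloor$. Assign to all subsets $T\subset[K]$ real numbers $y_T$ that are more than $4D$ apart, and put $h(z)=y_{\{i\in[K]:z_i>t\}}$. The set $\mathcal R_i=\{y_T:i\notin T\}$ has $2^{K-1}\le M$ points, and $\nu_{-\rho e_i}(\mathcal R_i)=\Phi(t+\rho)=p$.

Under $\nu_0$, the function $F=K^{-1}\sum_i\mathbf 1_{\mathcal R_i^+}$ is an average of $K$ independent indicators of mean $\Phi(t)$. Any level certified by a $\tau$-faithful smoother is at most
$$\int F\,d\mathcal S_h(0)\le\Phi(t)+\tau\sqrt{\operatorname{Var}_{\nu_0}F}\le\Phi(t)+\frac\tau{2\sqrt K},$$
by the Cauchy–Schwarz inequality.

**(ii)** Let $n=\lfloor M/\Phi(t)\rfloor\ge M$. Since $M/(n+1)<\Phi(t)$,
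$$\Phi(t)\le\frac Mn<\Phi(t)+\frac{M}{n(n+1)}\le\Phi(t)+\frac1{M+1}.$$
If $n=M$, the claim is trivial. Otherwise take $n$ points that are more than $4D$ apart.

For each $M$-subset $\mathcal R$ of these points, let $h^{\mathcal R}_{\mathbf w}(z)$ be uniform on $\mathcal R$ when $z_1\le\Phi^{-1}(M/n)$, and uniform on the remaining points otherwise. For this predictor, $\nu_{-\rho e_1}(\mathcal R)\ge p$, while $\nu_0$ is uniform on all $n$ points. An output-only smoother therefore has the same law at $0$ for every $\mathcal R$. Averaging over $\mathcal R$ shows that some $\mathcal R^+$ receives probability at most $M/n$. ∎

### A.4 Proof of Theorem 4.1

Fix $h$, $x$, an $M$-region $\mathcal R$ with $\nu_x(\mathcal R)\ge p$, and $\|\delta\|_2\le\rho$. The algorithm is run at $x'=x+\delta$.

Put $v=\delta/\rho$ and $u=(v,\sqrt{1-\|v\|_2^2})$, a unit vector in $\mathbb R^{d+1}$. For the analysis only, append an independent standard normal coordinate to the noise $Z$. The predictor ignores this coordinate, and we pad $d\times d$ matrices with zeros. Define
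$$Y=h_{\mathbf w}(x'+Z),\qquad G=\langle u,Z\rangle,\qquad H=\{G\le t\},\qquad Q_B=Z^\top BZ-\operatorname{tr}B.$$
For symmetric $B$, we have $\mathbb EQ_B=0$ and $\mathbb EQ_B^2=2\|B\|_F^2$.

Call an event $A$, determined by $(Z,\mathbf w)$, *admissible* if
$$\mathbb E\big[\mathbf 1_Ae^{-\rho G-\rho^2/2}\big]\ge p.$$
The exponential factor shifts the mean of $Z$ to $-\rho u$, which moves the input from $x'$ to $x$. Hence $A_0=\{Y\in\mathcal R\}$ and $A_+=\{Y\in\mathcal R^+\}$ are admissible. The event $H$ is admissible with equality.

We need three lemmas. The first is a weighted stability form of (1). Its unweighted case is the usual margin argument from classification [19].

**Lemma A.1.** *Let $A$ be admissible and put $g_A=\mathbb P(A)-\Phi(t)$. Then $g_A\ge0$, and for every symmetric $B$,*
$$\mathbb P(A\triangle H)\le C_1\sqrt{g_A},\qquad\mathbb E\big[\mathbf 1_{A\triangle H}|Q_B|\big]\le C_1\|B\|_F\sqrt{g_A}.$$

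*Proof.* Let $\omega=|1-e^{-\rho(G-t)}|$. Admissibility gives $\mathbb E[(\mathbf 1_A-\mathbf 1_H)e^{-\rho(G-t)}]\ge0$. Therefore
$$g_A\ge\mathbb E\big[(\mathbf 1_A-\mathbf 1_H)(1-e^{-\rho(G-t)})\big]=\mathbb E[\mathbf 1_{A\triangle H}\,\omega]\ge0.\tag{5}$$
We have $\omega\ge c_0\min\{|G-t|,1\}$ with $c_0=1-e^{-\rho}$. We claim that, for all $y\ge0$,
$$\mathbb E\big[(1+G^2)\mathbf 1\{\omega<y(1+G^2)\}\big]\le C_0y.\tag{6}$$
On $\{|G-t|\le1\}$, the factor $1+G^2$ is bounded and the event confines $G$ to an interval of length $O(y)$. On the complement, the indicator is at most $y(1+G^2)/c_0$. This proves (6).

Let $\Theta\ge0$ be independent of $G$, and put $\Psi=(1+G^2)\Theta$. For every $s>0$,
$$\mathbf 1_{A\triangle H}\Psi\le\mathbf 1_{A\triangle H}\,\omega/s+\Psi\mathbf 1\{\omega<s\Psi\}.$$
Apply (5) to the first term, and apply (6) conditionally on $\Theta$ to the second. This gives
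$$\mathbb E[\mathbf 1_{A\triangle H}\Psi]\le\inf_{s>0}\big(g_A/s+C_0s\,\mathbb E\Theta^2\big)=2\sqrt{C_0\,g_A\,\mathbb E\Theta^2}.\tag{7}$$
Taking $\Theta=1$ proves the first bound.

For the second, let $\Pi=I-uu^\top$. Then
$$Q_B=(u^\top Bu)(G^2-1)+2G\langle Bu,\Pi Z\rangle+Q_{\Pi B\Pi}.$$
Thus $|Q_B|\le(1+G^2)\Theta$ with $\Theta=|u^\top Bu|+|\langle Bu,\Pi Z\rangle|+|Q_{\Pi B\Pi}|$. This variable depends only on $\Pi Z$, so it is independent of $G$. It satisfies $\|\Theta\|_{L^2}\le(2+\sqrt2)\|B\|_F$, and (7) applies. ∎

From now on, write $g=\mathbb P(A_+)-\Phi(t)$.

**Lemma A.2.** *Let $B$ be a symmetric $d\times d$ matrix with $\|B\|_F\le1/2$. Let $\mathbb P_B$ denote probability when $Z\sim\mathcal N(0,I-B)$. Then $\chi^2(\mathbb P_B\|\mathbb P)\le\|B\|_F^2$, and*
$$\mathbb P_B(A_+)\ge\Phi(t)+\frac g2+\frac{t\varphi(t)}2\,v^\top Bv-C_2\|B\|_F^2.$$

*Proof.* Put $b=\|B\|_F$ and $f=d\mathbb P_B/d\mathbb P$. Diagonalizing $B$ gives
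$$\mathbb Ef^2=\det(I-B^2)^{-1/2}\le(1-b^2)^{-1/2}\le1+b^2/2+b^4.$$
This proves the $\chi^2$ bound. Also $\mathbb E[fQ_B]=\operatorname{tr}(B(I-B))-\operatorname{tr}B=-b^2$, so
$$\mathbb E(f-1+Q_B/2)^2=\mathbb Ef^2-1-b^2/2\le b^4.$$
Consequently,
$$\mathbb P_B(A_+)\ge\Phi(t)+g-\tfrac12\mathbb E[\mathbf 1_{A_+}Q_B]-b^2.$$

The decomposition of $Q_B$ in the previous proof gives
$$\mathbb E[\mathbf 1_HQ_B]=(v^\top Bv)\,\mathbb E[(G^2-1)\mathbf 1_{G\le t}]=-t\varphi(t)\,v^\top Bv.$$
By Lemma A.1, replacing $H$ by $A_+$ changes this expectation by at most $C_1b\sqrt g$. Finally, $\tfrac12C_1b\sqrt g\le g/2+C_1^2b^2/8$. ∎

**Lemma A.3.** *There are $g_*,c_2>0$ such that $g\le g_*$ implies $\mathbb E[v^\top\Lambda v]\ge c_2/\ell$.*

*Proof.* We show that $\Gamma$ is large along $v$ and has small Frobenius norm.

*The direction of the attack.* Let $U$ be the union of the cells $\mathcal V_j$, $j\ge1$, that meet $\mathcal R$. These cells have $\ell_\infty$-diameter at most $2D$, so $U\subset\mathcal R^+$. If a box of $\mathcal R$ contains one of $c_1,\dots,c_n$, it is disjoint from $\mathcal V_0$ and hence contained in $U$. A box of mass $s$ contains none of them with probability $(1-s)^n$. Therefore
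$$\mathbb E\,\nu_{x'}(\mathcal R\setminus U)\le M\max_{s\in[0,1]}s(1-s)^n\le M/n.$$

Put $A_U=\{Y\in U\}$. Then
$$A_U\triangle H\subset(A_+\triangle H)\cup(A_0\triangle H)\cup\{Y\in\mathcal R\setminus U\}.$$
Since $g_{A_0}\le g$, Lemma A.1 bounds the probability of this event, averaged over the centers, by $2C_1\sqrt g+M/n$.

Now let $\xi=-N^{-1}\sum_i\langle v,Z_i\rangle\mathbf 1\{Y_i\in U\}$. Given the centers, $\xi$ has variance at most $1/N$. Its conditional mean is $-\mathbb E[G\mathbf 1_{A_U}]$, because the appended coordinate is centered and independent of $A_U$. We also have $-\mathbb E[G\mathbf 1_H]=\varphi(t)$. By Cauchy–Schwarz,
$$\mathbb E(\xi-\varphi(t))^2\le1/N+M/n+2C_1\sqrt g.$$

Choose $g_*$ so that $2C_1\sqrt{g_*}=\varphi(t)^2/32$. By the choice of $n$ and $N$, the right side is at most $\varphi(t)^2/16$. Since $U$ is a union of cells, Cauchy–Schwarz also gives $v^\top\Gamma v\ge\xi^2$. Markov's inequality now yields
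$$\mathbb P\big(v^\top\Gamma v\ge\varphi(t)^2/4\big)\ge3/4.\tag{8}$$

*The size of $\Gamma$.* In this step, $Z$ has only its original $d$ coordinates. Condition on the centers. For cells of positive probability, put
$$p_j=\nu_{x'}(\mathcal V_j),\qquad m_j=\mathbb E[Z\mid Y\in\mathcal V_j],\qquad s_j=\mathbb E[\|Z\|_2^2\mid Y\in\mathcal V_j].$$
Given the index sets, the vectors $(Z_i)_{i\in I_j}$ are independent with this conditional law. Hence
$$\mathbb E\operatorname{tr}\Gamma\le\sum_jp_j\|m_j\|_2^2+\frac1N\sum_j\min\{1,Np_j\}\,s_j.\tag{9}$$

Jensen's inequality gives
$$e^{\|m_j\|_2^2}\le\mathbb E[e^{\langle m_j,Z\rangle}\mid Y\in\mathcal V_j]\le e^{\|m_j\|_2^2/2}/p_j.$$
This is the standard level-one inequality $\|m_j\|_2^2\le2\ln(1/p_j)$. The first sum in (9) is thus at most twice the entropy of $(p_j)$, and so at most $2\ln(n+1)$.

For the second sum, use $\|Z\|_2^2\le2d+(\|Z\|_2^2-d)^2/(4d)$ and $\operatorname{Var}\|Z\|_2^2=2d$. They bound the second term of (9) by $2d(n+1)/N+1/2=3/2$. Therefore
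$$\mathbb P\big(\operatorname{tr}\Gamma\le8\ln(n+1)+6\big)\ge3/4.\tag{10}$$

Finally, $0\preceq\Gamma\preceq N^{-1}\sum_iZ_iZ_i^\top$. By (F4) with $s=\sqrt N$,
$$\mathbb P(\Gamma\preceq9I)\ge1-e^{-N/2}\ge3/4.\tag{11}$$

The events in (8), (10) and (11) hold together with probability at least $1/4$. On their intersection,
$$\|\Gamma\|_F^2\le9\operatorname{tr}\Gamma\le9\min\{9d,\ 8\ln(n+1)+6\}\le C_3\ell.$$
Since $\Lambda\succeq0$ always, we conclude that $\mathbb E[v^\top\Lambda v]\ge\varphi(t)^2/(16(1+C_3)\ell)$. ∎

*Proof of Theorem 4.1.* Condition on Steps 1–4 and apply Lemma A.2 with $B=\operatorname{sign}(t)\,\theta\Lambda$. We have $\|B\|_F^2\le\theta^2/(4\ell)$. Faithfulness follows from data processing and convexity of $\chi^2$, and this part does not involve $\mathcal R$.

Averaging over Steps 1–4 gives
$$\mathcal S_h(x')(\mathcal R^+)\ge\Phi(t)+\frac g2+\frac{\theta|t|\varphi(t)}2\,\mathbb E[v^\top\Lambda v]-\frac{C_2\theta^2}{4\ell}.$$
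The two middle terms are nonnegative. Put $c_3=\frac12\min\{g_*,|t|\varphi(t)c_2\}$, which is positive because $t\ne0$. If $g>g_*$, the first middle term is at least $c_3\theta/\ell$. If $g\le g_*$, Lemma A.3 gives the same bound for the second.

For $\theta\le\theta_0=\min\{1,2c_3/C_2\}$, the right side is therefore at least $\Phi(t)+c_3\theta/(2\ell)$. ∎

### A.5 Proof of Proposition 5.1

Use $T(z)$ and $x_i$ from Section A.2. Let $q=\binom Kk$, and index the output coordinates by the $k$-subsets of $[K]$. For $\mathbf w$ uniform on $[0,1]^q$, put
$$h_{\mathbf w}(z)=3e_{T(z)}+\mathbf w.$$
This predictor is supported on the disjoint boxes $B_T=3e_T+[0,1]^q$.

At $x_i$, the $M$ boxes with $i\notin T$ have equal probabilities, by exchangeability. By (4), their total exceeds $1-k/K=M/q$. The remaining boxes also have equal probabilities. Hence the boxes with $i\notin T$ are exactly the $M$ most likely ones. Each box is selected for exactly $K-k$ values of $i$, which proves (ii) as in (3).

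If $i\in T$ and $i\notin T'$, the squared distance from $3e_T+\mathbf w$ to $B_{T'}$ is
$$(2+\mathbf w_T)^2+(3-\mathbf w_{T'})^2.$$
The nearest selected box is the one with the largest $\mathbf w_{T'}$, so it is uniformly distributed. Thus every cell has probability $1/M$, and its box has probability greater than $(1-k/K)/M$.

Put $\gamma=(\alpha-k/K)/2>0$. For sufficiently small $r$, every feasible $\pi$ in (2) satisfies $a_m/\pi_m\ge1-\alpha+\gamma$ for all $m$. By Hoeffding's inequality, the last probability in (2) is at least $1-e^{-2\gamma^2s}$. Since $se^{-2\gamma^2s}\le1/(2\gamma^2)$, bound (2) is at least
$$\inf_\pi\sum_m\Big(\pi_m-\frac1{2\gamma^2N}\Big)=1-\frac M{2\gamma^2N}.$$
This proves (i). ∎
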